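# Degenerate and Simple Eigenvalues on the Giant Component of a Sparse Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unweighted adjacency matrix of the giant component of an Erdős–Rényi graph with $N$ vertices and any fixed mean degree $c>1$. With probability tending to one, every eigenvalue either has an eigenvector supported on $O(\log N)$ vertices, or is simple and has an eigenvector that is non-zero on all but $o(N)$ vertices of the component. Asymptotically, the two classes account for the atomic and the continuous mass of the limiting spectral measure.

## 1 Introduction

The limiting spectral measure of an Erdős–Rényi graph of fixed mean degree $c$ is now understood in some detail [2–8]. Much less is known about individual eigenvalues and eigenvectors of the finite graph. Kühn [1] separated the spectrum of the giant component from that of the finite clusters, and found numerically that at $c=2$ about a tenth of the states on the giant are localized. One source of such states is elementary [9, 10]: two copies of a tree hanging from one vertex carry an eigenvector that vanishes elsewhere. These vectors make the spectrum highly degenerate. Limiting densities cannot tell us whether there are other degenerate eigenvalues, or how much of the giant the remaining states occupy.

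This paper answers both questions for the unweighted adjacency matrix and every fixed $c>1$. With probability tending to one, *every* eigenvalue of the giant that has no eigenvector on $O(\log N)$ vertices is simple. Its eigenvector is non-zero on all but $o(N)$ vertices of the giant and takes $N^{1-o(1)}$ different values. Precise statements are in Section 6.

Simplicity of the spectrum was proved for dense random graphs by Tao and Vu [11], answering a question of Babai. It was extended to polynomially growing degrees in [12] and to polylogarithmic degrees in [13]. At bounded mean degree, the multiplicity of the single eigenvalue $0$ is known exactly [14], and Salez [6] described the eigenvalues whose multiplicity is of order $N$. Related questions about pendant trees as the only spectral obstruction are raised in [15].

As in [11], we remove a vertex and ask whether its neighbourhood is orthogonal to an eigenvector of the remaining graph. There are $N$ eigenvectors, so this probability must be brought down to about $1/N$, although degrees are bounded. We achieve this by showing that an eigenvector with large level sets has a short description, and that the Szemerédi–Trotter theorem [19] turns any short description into a shorter one. The use of that theorem follows Elekes [20]. We also adapt the rank walk of [16], the extraction of special vertices from [14, 17], and zero-pattern counting [18]. Entropy arguments for eigenvectors of sparse graphs appear in [21].

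## 2 Eigenvectors of Small Support

Let $G=G(N,c/N)$, and let $G_{\rm gc}$ be its largest component, which has $(p_{\rm gc}+o(1))N$ vertices. We write "whp" for "with probability tending to one". A real vector $\psi$ satisfies *the equation at* $x$ if
$$\sum_{y\sim x}\psi(y)=\lambda\psi(x).$$

Split the vertices into fixed sets $V_0,V_1$ with $|V_1|=\lfloor\alpha N\rfloor$. Call a connected set $Y$ *sealed* if at most $\varepsilon_0|Y|$ of its vertices have a neighbour in $V_0\setminus Y$. For $s\le\eta_0N$, the expected number of sealed sets of size $s$ is at most
$$\binom Ns s^{s-2}\Big(\frac cN\Big)^{s-1}\binom{s}{\lfloor\varepsilon_0s\rfloor}e^{-c(1-\varepsilon_0)(1-\alpha-\eta_0)s}\le Ne^{-\kappa s}.\tag{1}$$
Since $ce^{1-c}<1$, this holds with some $\kappa(c)>0$ for all sufficiently small $\varepsilon_0,\eta_0,\alpha$. Put $C=2/\kappa$. For suitable $\varepsilon_0,\eta_0,\eta>0$ depending only on $c$, the following hold whp.

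* **(G1)** No sealed set has size in $(C\log N,\eta_0N]$.
* **(G2)** Any $s\le\eta_0N$ vertices span at most $(1+\varepsilon_0/2)s$ edges.
* **(G3)** Any set of at most $2\eta N$ vertices has a closed neighbourhood of size at most $\eta_0N$.
* **(G4)** There are at most $cN$ edges, and all degrees are at most $\log N$.

For (G2), the expected number of violating sets of size $s$ is at most $(O(1)(s/N)^{\varepsilon_0/2})^s$. For (G3), use Cauchy–Schwarz and $\sum_x\deg(x)^2=O(N)$.

Fix $\delta>0$, and let $W$ be the largest component of $G[V_0]$. By continuity of $p_{\rm gc}$ we can fix $\alpha$ so that whp

* **(G5)** $W\subset G_{\rm gc}$, $\;|W|\ge p_{\rm gc}N/2$, and $|G_{\rm gc}\setminus W|\le\min(\eta,\delta/4)N$.

Let $H$ be obtained from $G_{\rm gc}$ by deleting vertices of $V_1$, and let $M\ge4/\varepsilon_0$ be an integer. A vertex of $W$ is *bad* in $H$ if its ball of radius $2M$ in $H$ contains a cycle, or if it lies in a sealed set $Y\subset H$ with $M\le|Y|\le\eta_0N$. The other vertices of $W$ are *good*. Enlarging $H$ can only enlarge the bad set. A set of good vertices is *scattered* if its pairwise distances in $H$ exceed $2M$.

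By (1) and Markov's inequality, for any $\xi>0$ we can choose $M$, and then $\Delta$, so that with probability at least $1-\delta/4$

* **(G6)** at most $\xi N$ vertices are bad in $G_{\rm gc}$, and the squared sizes of the balls of radius $2M$ sum to at most $\Delta N$.

**Lemma 1.** *Assume (G1)–(G5), and let $\lambda$ not be an eigenvalue of a tree with at most $M$ vertices. Suppose that $\varphi$ satisfies the equations of $H$ outside a scattered set $D$ and has at most $2\eta N$ non-zero entries. Then $\varphi$ vanishes at every good vertex, and is a sum of $\lambda$-eigenvectors of $H$ with supports of size at most $C\log N$.*

*Proof.* Let $X$ be the support, let $Y$ be a component of its closed neighbourhood, and put $\partial=Y\setminus X$. By (G3), $|Y|\le\eta_0N$. Each vertex of $\partial\setminus D$ has at least two neighbours in $X$. Each component of $X$ that misses $D$ has $\lambda$ as an eigenvalue. So at most $|Y|/M+|D\cap X\cap Y|$ components of $X\cap Y$ are trees. Counting the edges inside $Y$ gives
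$$e(Y)\ge|Y|+|\partial|-|Y|/M-|D\cap Y|.$$

Suppose $|Y|\ge M$. The balls of radius $M$ in $Y$ around points of $D$ are disjoint, so $|D\cap Y|\le|Y|/M$. Then (G2) gives $|\partial|\le\varepsilon_0|Y|$, and $Y$ is sealed. Hence $|Y|\le C\log N$ and $Y\cap D=\emptyset$.

Suppose $|Y|<M$ and $x\in Y\cap D$. Then $Y$ is a tree and $Y\cap D=\{x\}$. Every component of $X\cap Y$ must contain $x$, so there is only one. It has a neighbour in $\partial\setminus D$, because $x\in W$ and $|W|>M$. That vertex has two neighbours in the component, which creates a cycle. This is a contradiction.

Thus every $Y$ is small and misses $D$, and the restriction of $\varphi$ to it is an eigenvector. Applying this conclusion with $D=\{x\}$ shows that $\varphi(x)=0$ for each good $x$. ∎

## 3 Resampling Small Subgraphs

### 3.1 Tunable pendant trees

We treat two ranges of $\lambda$ separately. Either $I=\{\lambda^2\ge12\}$ and $a=1$, or $I=\{0<\lambda^2<12\}$ and $a=25$.

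A *caterpillar of depth* $\ell$ is a path $z_1,\dots,z_{2\ell}$ with $a_i$ leaves attached to $z_i$, where each pair $(a_{2j-1},a_{2j})$ equals $(a,a+3)$ or $(a+3,a)$. Its *centre* is $z=z_1$. There are $2^\ell$ *types* $T$. They have equally many vertices and equally many automorphisms fixing $z$.

**Lemma 2.** *Let $\lambda\in I$, and let a caterpillar be joined to a graph only through $z$. The equations at its other vertices determine $\psi$ there uniquely from $\psi(z)$. The equation at $z$ becomes*
$$\sum_{y\sim z,\ y\text{ outside}}\psi(y)=\tau_T(\lambda)\psi(z).\tag{2}$$
*Here $\tau_T\in\mathbb Q(\lambda)$ has degree $O(\ell)$, and for each $\lambda\in I$ the $2^\ell$ numbers $\tau_T(\lambda)$ are finite, non-zero and distinct.*

*Proof.* Put $v_{2\ell+1}=0$ and $v_i=\lambda^2/(\lambda^2-a_i-v_{i+1})$. Elimination gives $\psi(z_i)=v_i\psi(z_{i-1})/\lambda$ for $i\ge2$, and $\tau_T=\lambda/v_1$. By induction no denominator vanishes, and $v_i$ lies in $[0,2]$ in the first range and in $[-1,1]$ in the second. The two possible values of $a_i$ differ by $3$, so $v_i$ determines both $a_i$ and $v_{i+1}$. ∎

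A *link* is a caterpillar whose centre has $K+1$ further neighbours, called *ports*. A *star* is a caterpillar whose centre has $k$ further neighbours, called *arms*, each of which has $K+1$ ports. We order the ports of each centre or arm at random. The last port of an arm is its *anchor*.

A *candidate* is a component of $G[V_1]$ that forms a link or star, with all its ports in $W$ and no other edges to $V_0$. It has $s\le58\ell+k$ vertices and at most $k!(28!)^{2\ell}$ automorphisms preserving port numbers. Hence, given $G[V_0]$ with $|W|\ge p_{\rm gc}N/2$, the expected number of candidates of one type is at least $2c'N2^{-C_1\ell}$. Here $C_1\ge1$ depends only on $c$ and $\alpha$, while $c'>0$ may also depend on $k$ and $K$.

Distinct candidates are disjoint, and for disjoint vertex sets the correlation factor is $(1-c/N)^{-s^2}$. By Chebyshev's inequality there are whp at least
$$c'N2^{-C_1\ell}\tag{3}$$
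candidates of that type, provided this number diverges.

We now fix
$$\theta_1=\frac1{2C_1},\quad\gamma=\min\Big(\delta,\frac{\theta_1}2\Big),\quad\theta=\frac{\gamma}{4C_1},\quad k=\Big\lceil\frac{24}\theta\Big\rceil,\quad\varepsilon=\frac\theta{40k},\quad K=\Big\lceil\frac4{\theta\varepsilon}\Big\rceil,$$
and put $\eta_2=(\eta/12)^{K+1}$. Next we take $\xi\le\min(\eta/24,\delta/8,p_{\rm gc}/8)$ small enough for Lemma 3 below, then $M$ and $\Delta$ as in (G6), and finally a large constant $\ell_0$ with $2^{\ell_0}\ge8/\eta_2$. Only four families count as candidates:

* *short links*, of depth $\ell_0$;
* *long links*, of depth $\ell=\lceil\theta\log_2N\rceil$;
* *stars*, of the same depth $\ell$;
* *probes*, which are links of depth $\lceil\theta_1\log_2N\rceil$.

They have at most $(K+1)N/\ell_0+o(N)$ ports in total. By (G6) and Cauchy–Schwarz, we can choose $\ell_0$ so that the $2M$-neighbourhood of any set of this size has at most $\xi N$ vertices.

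### 3.2 The conditional ensemble

Initially declare all candidates active. In each round, let $H$ be $G_{\rm gc}$ minus the active candidates. Deactivate every candidate with a port that is bad in $H$, or within $H$-distance $2M$ of another port of any candidate, itself included. Stop when nothing changes.

From now on $H$ is the final graph, and the active candidates are called *gadgets*. The *environment* consists of the vertex sets and families of all candidates, the set of active ones, and the graph outside the gadgets.

**Lemma 3.** *Given the environment, the gadget types are uniform, mutually independent, and independent of the ports. The list of gadget ports is uniform among scattered lists at distance more than $2M$ from the inactive ports. With probability at least $1-\delta/2$ for large $N$, (G1)–(G6) and (3) hold and at least half of each family is active.*

*Proof.* First condition only on the candidates' vertex sets and families and on the graph outside them. All completions have the same number of edges, so they are equally likely. Thus the types and the port sets of the centres and arms are independent and uniform.

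Now run the procedure, and replace the gadget data by any data satisfying the stated constraints in the final $H$. These constraints then hold in every earlier, smaller $H$. By induction, each round deactivates the same candidates as before. This proves the first two assertions.

A candidate $g$ stays active if its ports satisfy the constraints in $G_{\rm gc}-g$. They are uniform given that graph, which inherits (G4)–(G6). So the probability that these properties hold and $g$ is deactivated is $O(kK\xi/p_{\rm gc})+o(1)$. Markov's inequality finishes the proof if $\xi$ is small. ∎

Fix an environment that can occur on the event in Lemma 3. Probabilities are now conditional on it. *Very likely* means with probability $1-N^{-\omega(1)}$, uniformly in the environment. For a port $x$ and a set $Z\subset W$, conditionally on any information about the types and the other ports,
$$\frac{|Z|}N-2\xi\le\mathbb P(x\in Z\mid\cdot)\le\frac{4|Z|}{p_{\rm gc}N}.\tag{4}$$

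Set
$$r=\lfloor N^{1-\gamma/2}\rfloor,\qquad w=kK\Big\lfloor\frac r{30kK}\Big\rfloor,\qquad L=\lceil r\log^2N\rceil,\qquad J=\lceil\log^2N\rceil.$$
By (3) we can designate $r$ *working stars*, $J$ probes, and two disjoint batches of $L$ long links, called the *mixing links* and the *test links*. Let $\Gamma_j$ be $G_{\rm gc}$ with the last $J-j$ designated probes deleted.

The list of ports is exchangeable. We may therefore distribute the arms of the working stars among their centres uniformly at random, $k$ to each. This preserves the law of the graph up to isomorphisms fixing $H$.

## 4 Rank Analysis

Put $q=1-\eta_2/4$. There are at least $c_0N$ active short links, for a constant $c_0>0$. Choose $\varepsilon_1>0$ with $q^{c_0}2^{\varepsilon_1}\le1$. Let $F$ consist of

* the eigenvalues of trees with at most $M$ vertices, and
* the totally real algebraic integers of degree at most $1/\varepsilon_1$ whose conjugates all have modulus at most $\sqrt{2c/\varepsilon_1}$.

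The set $F$ is finite. Put $\Lambda=I\setminus F$.

Let $\Gamma$ be $H$ together with any collection of gadgets. Conjugate eigenvalues of $\Gamma$ have equal multiplicity, and the squares of its eigenvalues sum to at most $2cN$. Hence every $\lambda\in\Lambda$ has multiplicity at most $\varepsilon_1N$.

For $\lambda\in\Lambda$, let $\mathcal C_\lambda$ be the span of the $\lambda$-eigenvectors of $H$ with support of size at most $2\eta N$. By Lemma 1 they vanish at all ports, so they extend by zero to eigenvectors of every $\Gamma$.

From now on we eliminate the caterpillars using (2). A good vertex is *free* if its $H$-distance from all ports of the gadgets in $\Gamma$ exceeds $2M$. A *defect set* is one of the following: a set of non-anchor ports of stars, a set of arms, a set of link centres, or a scattered set of free vertices. For defect sets with $|R|=|U|$, define
$$\mathcal V(R,U)=\{\varphi:\ \varphi\text{ satisfies the equations outside }R,\ \varphi|_U=0\},$$
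$$\nu(R,U;\lambda)=\dim\mathcal V(R,U)-\dim\mathcal C_\lambda.$$
The spaces $\mathcal V(R,U)$ and $\mathcal V(U,R)$ are the right and left kernels of one square matrix. Both contain $\mathcal C_\lambda$.

**Lemma 4.** *Every $\varphi\in\mathcal V(R,U)\setminus\mathcal C_\lambda$ is non-zero on at least $\eta N$ vertices of $W$.*

*Proof.* Otherwise $\varphi|_H$ has at most $2\eta N$ non-zero entries, by (G5). It satisfies the equations of $H$ outside a scattered set, so it lies in $\mathcal C_\lambda$ by Lemma 1. After subtracting it we may assume $\varphi|_H=0$. Every arm and link centre has a port outside $R$, and the equation at that port forces its value to vanish. Equation (2) then forces the values at star centres to vanish. So $\varphi=0$, a contradiction. ∎

Add to $\Gamma$ a link of depth $\ell'$ whose ports have indicator vector $u$. After its centre is eliminated, the matrix changes by $\tau_T^{-1}uu^{\mathsf T}$, restricted to the retained rows and columns. Thus $\nu$ changes by at most one. It increases for at most one type $T$, since a non-zero minor is an affine function of $\tau_T^{-1}$. It decreases if $u$ is orthogonal to neither kernel.

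If $\nu\ge1$, the probability of a decrease is at least $\eta_2$. To see this, take $\varphi,\varphi'\notin\mathcal C_\lambda$ in the two kernels, and partition $W$ by the signs $(+,0,-)$ of both vectors. By Lemma 4 there are classes $Z,Z'$ of size at least $\eta N/6$ with $\varphi\ne0$ on $Z$ and $\varphi'\ne0$ on $Z'$. If both vectors are non-zero on one of these classes, require all ports to fall in it. Otherwise require one port in $Z$ and the others in $Z'$. In both cases (4) gives the bound.

Consequently, for $2\le\beta\le\eta_22^{\ell'}/4$, the new value $\nu'$ satisfies
$$\mathbb E[\beta^{\nu'}\mid\Gamma]\le q\beta^\nu+\mathbf 1_{\{\nu=0\}}.\tag{5}$$

**Lemma 5.** *Suppose $\nu(R,U;\lambda)\le s_0$ for all $\lambda\in\Lambda$, and add $L'$ links of depth $\ell'$. For $\beta$ as in (5), the probability that $R,U$ remain defect sets and that finally $\nu(R,U;\lambda)\ge s$ for some $\lambda\in\Lambda$ is at most*
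$$N^5\beta^{-s}\big(1+q^{L'}\beta^{s_0}\big).$$

*Proof.* Let $x_j(\lambda)=\beta^\nu$ after $j$ additions, and set it to zero once $R$ or $U$ ceases to be a defect set. For any $\lambda$ known at time $j$, (5) bounds the conditional expectation of $x_{L'}(\lambda)$ by $q^{L'-j}x_j(\lambda)+O(1)$.

Fix a transcendental $\lambda_0\in\Lambda$. The matrix has its generic rank at $\lambda_0$, and $\mathcal C_{\lambda_0}=0$. Let $\Xi_j\subset\Lambda$ be the set where the rank at time $j$ is smaller than generic. Then $|\Xi_j|\le N^2$.

If $\lambda\notin\Xi_{L'}$, then $x_{L'}(\lambda)\le x_{L'}(\lambda_0)$. Any other $\lambda$ lies in $\Xi_0$ or in some $\Xi_j\setminus\Xi_{j-1}$, and in the latter case $x_j(\lambda)\le\beta x_{j-1}(\lambda_0)$. Summing over these possibilities gives
$$\mathbb E\max_\lambda x_{L'}(\lambda)\le O(N^2L'\beta)\big(1+q^{L'}\beta^{s_0}\big).$$
Since $L',\beta\le N$, Markov's inequality gives the claim. ∎

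Apply Lemma 5 to the short links, with $\beta=2$ and $s_0=\varepsilon_1N$. For any fixed collection of gadgets that includes all short links, very likely
$$\nu(\emptyset,\emptyset;\lambda)\le\log^2N\quad\text{for all }\lambda\in\Lambda.\tag{6}$$

Partition the vertex labels into consecutive blocks of length $\lceil rN^{3/K}\rceil$, the last possibly shorter. A *target* is a set of $w$ arms of working stars, or a scattered set of $w$ free vertices in one block.

**Proposition 6.** *For $\Gamma=\Gamma_j$, the following very likely hold for all $\lambda\in\Lambda$.*

*(a) We have $\nu(R,U;\lambda)\le\varepsilon w$ whenever $U$ is a target and $R$ consists of $w$ non-anchor ports of working stars, of $w$ arms of working stars, or of $w$ centres of test links.*

*(b) Every $\lambda$-eigenvector $\psi\notin\mathcal C_\lambda$ is non-zero at the centres of at least $w$ test links.*

*Proof.* (a) Expose $\Gamma$ without its mixing links. There are at most $N^{(3/K+o(1))w}$ pairs $(R,U)$, and by (6) each starts with $\nu\le2w$. Apply Lemma 5 to the mixing links with $\beta=\eta_22^\ell/4$. Since $q^L\beta^{2w}\le1$, the total failure probability is at most $N^{(3/K-\theta\varepsilon+o(1))w}$. The exponent is negative by the choice of $K$.

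(b) Suppose $\psi$ vanishes at $L-w$ test centres. There are $e^{o(L)}$ choices of these links. Delete them and restore them one at a time. The vector $\psi$ is an eigenvector throughout, so $\nu(\emptyset,\emptyset;\lambda)\ge1$ at every step. Initially there are at most $N$ eigenvalues, and $\nu\le2w$ by (6) for the graph without test links. By (5) with $\beta=2$, the probability is at most $e^{o(L)}N2^{2w}q^{L-w}$. ∎

## 5 Level Sets of Eigenvectors

The *zero pattern* of a list of linear forms at a vector is the set of forms that vanish there.

**Lemma 7.** *Consider a matrix $B(\lambda)$ with at most $N$ columns and a list of $f$ linear forms, all with coefficients that are polynomials in $\lambda$ of degree at most $N$. Consider pairs $(\lambda,\varphi)$ such that $\varphi\in\ker B(\lambda)$ and the forms have rank at most $s$ on this kernel. These pairs have at most $2N^2(f+1)^{s+1}$ zero patterns.*

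*Proof.* Among the forms vanishing at $\varphi$, choose at most $s$ that span the others on $\ker B(\lambda)$. Append them to $B$ to obtain $B'$. There are at most $(f+1)^s$ choices. A form in the list vanishes at $\varphi$ exactly when appending it to $B'(\lambda)$ leaves the rank unchanged. So the pattern is determined by the ranks of $f+1$ polynomial matrices. Each has its generic rank outside at most $N^2$ values of $\lambda$. ∎

The lemma applies to our equations after clearing the denominators of the $\tau_T$, which do not vanish on $I$.

Call a free vertex *heavy* for $\psi$ if more than $N^\gamma$ free vertices share its value.

**Proposition 8.** *For $\Gamma=\Gamma_j$, very likely every eigenvector $\psi\notin\mathcal C_\lambda$ with eigenvalue $\lambda\in\Lambda$ has at most $N^{1-2/K}$ heavy vertices.*

*Proof.* We bound the probability of failure jointly with two very likely events: the conclusion of Proposition 6, and the event that each type occurs in at most $2r/2^\ell$ working stars.

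A *description* is a pair $(U,\sigma)$, where $U$ is a target and $\sigma$ maps $U$ to a set of at most $N^{1-3\gamma/4}=o(w)$ symbols. A vector *fits* it if it is constant on each fibre of $\sigma$. Put
$$\pi_i=1-\gamma+\frac3K-\frac{i\theta}{8k},$$
and let $i_*$ be the first index with $\pi_{i_*}\le\theta/2$. We construct lists $\mathcal D_0,\dots,\mathcal D_{i_*}$ of descriptions, independent of $(\lambda,\psi)$, with
$$|\mathcal D_i|\le N^{(\pi_i+o(1))w}.\tag{7}$$
We then show that a counterexample fits an entry of each list in turn, and that this is impossible for the last one.

*The lists.* Let $\mathcal D_0$ consist of all targets made of free vertices, with all maps to $\lfloor N^{1-\gamma}\rfloor$ symbols. It satisfies (7).

For $i<i_*$ put $m=\lceil N^{\pi_i+5\varepsilon}\rceil$ and $m'=\lceil N^{2/k}m\rceil$. Both are at most $N^{1-3\gamma/4}$. In the variables $s_1,\dots,s_m,s'_1,\dots,s'_{m'}$, consider all forms
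$$s_{j_1}+\dots+s_{j_k}-\tau_T(\lambda)s'_{j_0}.\tag{8}$$
By Lemma 7 they have $N^{o(w)}$ zero patterns. A pattern assigns to each type $T$ the set $E_T$ of tuples $(j_1,\dots,j_k)$ for which (8) vanishes for some $j_0$. Call $T$ *poor* if
$$|E_T|\le m^kN^{-\theta/4}\log N.$$
An entry of $\mathcal D_{i+1}$ is formed by choosing a pattern, $w/k$ working stars of poor type, and for each of these stars a tuple in its $E_T$. The target consists of their arms, and the tuples define $\sigma$. Since $5\varepsilon=\theta/(8k)$,
$$|\mathcal D_{i+1}|\le2^rN^{o(w)}\big(m^kN^{-\theta/4}\log N\big)^{w/k}=N^{(\pi_{i+1}+o(1))w}.$$

*Step 1: a counterexample fits an entry of $\mathcal D_0$.* Some block contains at least $rN^{1/K}/2$ of its heavy vertices. By (G4) we can greedily choose a scattered subset of size $w$. Heavy vertices carry at most $N^{1-\gamma}$ different values.

*Step 2: fitting an entry of $\mathcal D_i$ forces few values on the stars.* We treat arms and centres of working stars together, and call them *hubs*. For an arm, let $d=K$ and call its non-anchor ports its *children*. For a centre, let $d=k$ and call its arms its children. Put
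$$h=w/d,\qquad t=hN^{-\pi_i-5\varepsilon/2-2/d}.$$
We claim that very likely there is no eigenvector $\psi$ with eigenvalue in $\Lambda$ such that

* $\psi$ fits some $(U,\sigma)\in\mathcal D_i$, and
* $\psi$ takes no value more than $t$ times on some set $\mathcal H$ of $h$ hubs of one kind, lying outside the stars that meet $U$.

Fix $\mathcal H$ and the centres of the stars that meet $U$. There are $e^{O(r)}$ choices. Let $R$ be the set of the $w$ children of $\mathcal H$, and condition on everything except their assignment to hubs. This assignment is uniform among
$$w!/(d!)^h\ge(h/e)^w$$
possibilities. The relevant entries of $\mathcal D_i$ do not depend on it. Fix one of them.

Consider the linear system formed by the equations outside $R\cup\mathcal H$ and the requirement to fit $(U,\sigma)$. It does not depend on the assignment either. Restoring the $h$ hub equations and setting the $o(w)$ values on $U$ to zero gives $\mathcal V(R,U)$. By Proposition 6(a), its solution space therefore has dimension at most $\varepsilon w+h+o(w)$ modulo $\mathcal C_\lambda$.

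For $x\in R$ and $o\in\mathcal H$, consider the form
$$\lambda\psi(x)-\sum_{y\sim x,\ y\notin\mathcal H}\psi(y)-\psi(o).$$
These forms vanish on $\mathcal C_\lambda$, so by Lemma 7 they have at most $N^{(2\varepsilon+2/d+o(1))w}$ patterns. For an eigenvector, the form vanishes exactly when $o$ has the same value as the true hub of $x$. In the situation to be excluded, the pattern thus leaves at most $t$ possible hubs for each child. The probability of that situation is at most
$$e^{O(r)}N^{(\pi_i+2\varepsilon+2/d+o(1))w}(et/h)^w=N^{-(\varepsilon/2-o(1))w}.$$
This proves the claim.

Now let $\psi$ fit an entry of $\mathcal D_i$, with $i<i_*$. Among the hubs of one kind outside the stars meeting $U$, at most $kr/t\le N^{\pi_i+3\varepsilon+2/d}$ values occur more than $t$ times. By the claim, fewer than $h$ of these hubs carry other values. After discarding at most $3w\le r/10$ stars, all arm values therefore lie in a set $S$ and all centre values in a set $S'$. Enlarging these sets if necessary, we take $|S|=m$ and $|S'|=m'$.

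*Step 3: such a vector fits an entry of $\mathcal D_{i+1}$.* The Szemerédi–Trotter theorem [19] states that $P$ points and $Q$ distinct lines in $\mathbb R^2$ have $O((PQ)^{2/3}+P+Q)$ incidences.

Evaluate (8) at the elements of $S$ and $S'$. Fix $j_3,\dots,j_k$ and put $b=s_{j_3}+\dots+s_{j_k}$. The vanishing forms are then incidences between the points $(s',s)\in S'\times S$ and the lines
$$s=\tau_T(\lambda)s'-s_{j_2}-b.$$
These $2^\ell m$ lines are distinct by Lemma 2. Since $\pi_i>\theta/2$, we have $m\ge2^{\ell/3}$. Hence
$$2^{-\ell}\sum_T|E_T|=O\big(m^kN^{2/k}2^{-\ell/3}\big)=O\big(m^kN^{-\theta/4}\big).$$
So all but a fraction $o(1)$ of the types are poor, and all but $o(r)$ working stars have poor type. For each star retained in Step 2, equation (2) says that its arm values give a tuple in $E_T$. Choosing $w/k$ retained stars of poor type produces an entry of $\mathcal D_{i+1}$ that $\psi$ fits.

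*Step 4: very likely no eigenvector $\psi\notin\mathcal C_\lambda$ fits an entry of $\mathcal D_{i_*}$.* By Proposition 6(b), $\psi$ is non-zero on a set $R$ of $w$ test centres. There are $N^{o(w)}$ choices of $R$. Fix one, condition on everything except the types of these links, and fix an entry $(U,\sigma)$.

The equations outside $R$ and the requirement to fit $(U,\sigma)$ do not depend on these types. Their solution space has dimension at most $\varepsilon w+o(w)$ modulo $\mathcal C_\lambda$. Apply Lemma 7 to the forms given by (2), for all $z\in R$ and all $T$. There are at most $N^{(2\varepsilon+o(1))w}$ patterns.

Since $\psi(z)\ne0$ and the $\tau_T(\lambda)$ are distinct, the pattern of $\psi$ determines all $w$ types. The probability is therefore at most
$$N^{(\pi_{i_*}+2\varepsilon-\theta+o(1))w}\le N^{-\theta w/4}.$$
As $i_*$ is bounded, the four steps prove the proposition. ∎

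## 6 Results and Discussion

Let $\mathcal E_\lambda$ be the $\lambda$-eigenspace of $G_{\rm gc}$. Call an eigenvector *compact* if its support has at most $C\log N$ vertices, where $C=C(c)$ is the constant from Section 2. By Lemmas 1 and 4, the space $\mathcal C_\lambda$ used above is exactly the span of the compact $\lambda$-eigenvectors of $G_{\rm gc}$. We now take this as its definition for all $\lambda$.

**Theorem 9.** *Fix $c>1$ and $\delta>0$. There is a finite set $F$ of totally real algebraic integers such that, for large $N$, the following hold with probability at least $1-\delta$, simultaneously for all real $\lambda\notin F$.*

*(a) $\dim\mathcal E_\lambda\le\dim\mathcal C_\lambda+1$.*

*(b) For each $\psi\in\mathcal E_\lambda\setminus\mathcal C_\lambda$, one can delete at most $\delta N$ vertices of $G_{\rm gc}$ so that, on the rest, $\psi$ never vanishes and takes no value more than $N^\delta$ times.*

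*(c) All the spaces $\mathcal C_\lambda$ are supported in one set of at most $\delta N$ vertices.*

*Proof.* It suffices to treat each of the two ranges $I$, and then replace $\delta$ by $\delta/2$. Note that $0\in F$. Fix an environment as after Lemma 3.

Part (c) follows from Lemma 1, (G5) and (G6). For (b), apply Proposition 8 to $\Gamma_J=G_{\rm gc}$. Delete the non-free vertices, the heavy vertices, and the at most $N^\gamma$ remaining zeros. Their total number is at most $(\delta/4+2\xi+o(1))N$.

For (a), let $\nu_j(\lambda)$ denote $\nu(\emptyset,\emptyset;\lambda)$ in $\Gamma_j$. Very likely $\nu_0\le J$ on $\Lambda$ and Proposition 8 holds for every $\Gamma_j$. We add the probes in order, and stop if one of these properties fails.

Suppose $\nu_j(\lambda)\ge1$, and choose an eigenvector $\psi\notin\mathcal C_\lambda$ of $\Gamma_j$. The ports of the next probe are free in $\Gamma_j$. If their values sum to zero, then either all of them are heavy, or some non-heavy port has a value prescribed by the others. By (4), the probability that $\nu$ fails to decrease is at most
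$$\rho=O\big(N^{-2(K+1)/K}+N^{\gamma-1}\big)=O(N^{\gamma-1}).$$
An increase also requires one particular probe type, so it has probability at most $\rho N^{-\theta_1}$. Each $\Gamma_j$ has at most $N$ eigenvalues, and
$$JN\rho N^{-\theta_1}=N^{\gamma-\theta_1+o(1)}\to0.$$
So whp no $\nu_j(\lambda)$ ever increases from a positive value.

On this event, $\nu_J(\lambda)\ge2$ implies
$$J\ge\nu_0(\lambda)\ge\dots\ge\nu_J(\lambda)\ge2.$$
Then $\lambda$ is an eigenvalue of $\Gamma_0$ for which at least two steps fail to decrease $\nu$. The probability of this is at most $NJ^2\rho^2=o(1)$, because $\gamma\le1/4$. ∎

The exceptional set $F$ disappears when we classify the eigenvalues themselves.

**Theorem 10.** *Fix $c>1$ and $\delta>0$. Whp every eigenvalue of $G_{\rm gc}$ satisfies one of the following.*

*(i) It has an eigenvector supported on at most $C\log N$ vertices.*

*(ii) It is simple. Outside a set of at most $\delta N$ vertices of $G_{\rm gc}$, its eigenvector never vanishes and takes no value more than $N^\delta$ times.*

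*In particular, every repeated irreducible factor of the characteristic polynomial over $\mathbb Q$ has degree at most $C\log N$.*

*Proof.* Every totally real algebraic integer is an eigenvalue of a finite tree [5]. The giant converges locally to the Poisson$(c)$ Galton–Watson tree conditioned to survive. So whp it contains two pendant copies of any fixed rooted tree, joined to a common vertex. Placing opposite eigenvectors on the two copies shows that whp every element of $F$ satisfies (i).

For $\lambda\notin F$ with $\mathcal C_\lambda=0$, apply Theorem 9 with an arbitrarily small $\delta'\le\delta$. Finally, an eigenvalue satisfying (i) is an eigenvalue of the subgraph induced on the support, which bounds its degree. ∎

The order $\log N$ cannot be improved. The count leading to (3) also produces two pendant paths with $p-1$ vertices at a common vertex of the giant, for a prime $p$ of order $\log N$. Using three paths instead of two makes $2\cos(\pi/p)$ a repeated eigenvalue. It has degree $(p-1)/2$, so every eigenvector for it has at least that many non-zero entries.

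Let $\mu_{\rm gc}$ be the limit of $N^{-1}$ times the eigenvalue counting measure of $G_{\rm gc}$. Up to a rescaling of $\lambda$, this is the giant-component contribution computed in [1]. Its total mass is $p_{\rm gc}$. Write $a_{\rm gc}$ for the total mass of its atoms.

**Corollary 11.** *Fix $c>1$. Whp the eigenvalues with a compact eigenvector have total multiplicity $(a_{\rm gc}+o(1))N$. The remaining eigenvalues, all simple, number $(p_{\rm gc}-a_{\rm gc}+o(1))N$, and $p_{\rm gc}-a_{\rm gc}>0$.*

*Proof.* Local convergence of graphs implies convergence of their spectral measures atom by atom [6, Theorem 1; 8, Theorem 3.2]. Each atom of $\mu_{\rm gc}$ is therefore whp a repeated eigenvalue, and satisfies (i). This gives the lower bound on the total multiplicity.

For the upper bound, the set $F$ of Theorem 9 contributes at most $(a_{\rm gc}+o(1))N$. By (a), the other eigenvalues satisfying (i) contribute at most $2\sum_{\lambda\notin F}\dim\mathcal C_\lambda$. This is at most $2\delta N$, by (c) and orthogonality, and $\delta$ is arbitrary.

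The limiting spectral measure of $G$ has a non-zero continuous part for every $c>1$ [4]. Finite clusters contribute only atoms, so this part belongs to $\mu_{\rm gc}$. ∎

In summary, for every fixed mean degree above the percolation threshold, each degenerate eigenvalue of the giant component can be traced to a subgraph of logarithmic size. Every eigenvalue without such a compact eigenvector is simple, and its eigenvector occupies almost the whole component.

These statements concern supports and exact values, and not the distribution of $\ell^2$ mass. In particular, class (ii) may contain Anderson localized states, such as those found numerically in [1] beyond the mobility edge. We have not shown that the extra dimension in Theorem 9(a) is absent when $\mathcal C_\lambda\neq0$, nor described the full eigenspaces for $\lambda\in F$. It would be interesting to know whether eigenvectors of class (ii) have any zeros on the giant at all, and whether their eigenvalues are all algebraic conjugates of one another.

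## References

[1] R. Kühn, *Disentangling giant component and finite cluster contributions in sparse matrix spectra*, arXiv:1601.04690.

[2] C. Bordenave, M. Lelarge, *Resolvent of large random graphs*, Random Struct. Algorithms 37 (2010).

[3] C. Bordenave, M. Lelarge, J. Salez, *The rank of diluted random graphs*, Ann. Probab. 39 (2011).

[4] C. Bordenave, A. Sen, B. Virág, *Mean quantum percolation*, J. Eur. Math. Soc. 19 (2017).

[5] J. Salez, *Every totally real algebraic integer is a tree eigenvalue*, J. Combin. Theory B 111 (2015).

[6] J. Salez, *Spectral atoms of unimodular random trees*, arXiv:1609.09374.

[7] A. Arras, C. Bordenave, *Existence of absolutely continuous spectrum for Galton–Watson random trees*, arXiv:2105.10177.

[8] C. Bordenave, *Sparse graphs and their Benjamini–Schramm limits: a spectral tour*, arXiv:2510.10299.

[9] J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna, S. A. Trugman, *On the density of states for the quantum percolation problem*, J. Phys. A 19 (1986).

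[10] M. Bauer, O. Golinelli, *Random incidence matrices: moments of the spectral density*, J. Stat. Phys. 103 (2001).

[11] T. Tao, V. Vu, *Random matrices have simple spectrum*, Combinatorica 37 (2017).

[12] K. Luh, V. Vu, *Sparse random matrices have simple spectrum*, arXiv:1802.03662.

[13] P. Lopatto, K. Luh, *Tail bounds for gaps between eigenvalues of sparse random matrices*, Electron. J. Probab. 26 (2021).

[14] M. Glasgow, M. Kwan, A. Sah, M. Sawhney, *The exact rank of sparse random graphs*, arXiv:2303.05435.

[15] N. Van de Berg, A. Van Werde, *Are sparse graphs typically determined by their spectrum?*, arXiv:2602.22757.

[16] K. Costello, T. Tao, V. Vu, *Random symmetric matrices are almost surely nonsingular*, Duke Math. J. 135 (2006).

[17] A. Ferber, M. Kwan, A. Sah, M. Sawhney, *Singularity of the k-core of a random graph*, Duke Math. J. 172 (2023).

[18] L. Rónyai, L. Babai, M. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, J. Amer. Math. Soc. 14 (2001).

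[19] E. Szemerédi, W. T. Trotter, *Extremal problems in discrete geometry*, Combinatorica 3 (1983).

[20] G. Elekes, *On the number of sums and products*, Acta Arith. 81 (1997).

[21] Á. Backhausz, B. Szegedy, *On the almost eigenvectors of random regular graphs*, Ann. Probab. 47 (2019).
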